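# A Sharp Missing-Data Threshold for Rank-Constrained Covariance Estimation via Expectation–Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation-maximization (EM) procedure of Aubry, De Maio, Marano, and Rosamilia is studied for $d$ sources in white noise, received by $N$ sensors with unknown array manifold. Each entry is missing independently with probability $p$. With infinitely many snapshots, the largest array on which EM finds every such covariance matrix from every initialization is shown to have $N=d+4/(pd)+O(1)$ sensors, with an absolute error constant. Beyond this size, and for $d\ge3$, the likelihood can have an arbitrarily poor local maximum that attracts EM. For fixed $d\ge 3$ and small $p$, the initialization from zero-filled data is trapped at asymptotically the same threshold. The adaptive beamformer then has an arbitrarily large loss, and the usual information criteria miscount the sources. The examples use very unequal sensor gains. They are not plane waves on a uniform linear array.

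## I. Introduction

Array measurements are lost when links fail, when receivers are shared among elements, or when sensors malfunction. Aubry, De Maio, Marano, and Rosamilia [1] estimate a structured covariance matrix from such data by a constrained EM algorithm [2]. They apply the estimate to beamforming and to source counting. Their Proposition 1 shows, under regularity assumptions, that the limit points are B-stationary. This paper determines when stationarity can be strengthened to convergence to the true matrix under their rank constraint.

The closest earlier results are of three kinds.

- With complete data, one M-step gives the maximum likelihood estimate, and there are no spurious local maxima [3], [4].
- With a finite incomplete data set, low-rank fitting can have local optima [5], [6]. For positive semidefinite matrix completion, incoherence and a regularizer remove them [7]. A related low-rank EM procedure for non-Gaussian data is known to increase the likelihood monotonically [8].
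- With infinitely many samples, Balakrishnan, Wainwright, and Yu [9] prove local convergence guarantees for regression with missing covariates. They also observe poor optima numerically. Jin et al. [10] construct arbitrarily poor local maxima for Gaussian mixtures. The population viewpoint used here comes from these two papers.

These results do not locate the missing rate at which the complete-data behavior is lost. In the worst case over the constraint set, it is shown here that the transition occurs at

$$p\,d\,(N-d)\approx4 .$$

Global convergence holds if $pd(N-d+c_0)\le4$, where $c_0$ is an absolute constant. It fails if $pd(N-d-3)\ge4$. For $d\ge3$ the failure is an attracting local maximum. Thus three sources can trap EM at any positive missing rate if the array is large enough. This threshold concerns optimization, and differs from the sample-size transition studied in [11].

Section II specifies the model, and Section III states the convergence results. Section IV gives their consequences for the two applications of [1]. Section V concludes, and the Appendix contains the proofs.

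### A. Notation

Throughout, $1\le d<N$, $n=N-d$, $0<p<1$, and $q=1-p$. The conjugate transpose is $(\cdot)^\dagger$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The $k$-th column of $I$ is $e_k$, and $\operatorname{diag}M$ is the diagonal part of $M$. For a set $S$ of sensors, $A_S$ is the selection matrix and $M_S=A_SMA_S^\dagger$. A local minimizer is *nondegenerate* if its Hessian is positive definite.

## II. Problem Formulation

Consider $K$ independent snapshots with law $CN(0,M^\star)$, where $M^\star$ belongs to

$$\mathcal C_d=\{sI+VV^\dagger:\ s>0,\ V\in\mathbb C^{N\times d}\}.\tag{1}$$

This is the rank-constrained set of [1, Sec. II] with unknown manifold. As in [1, Sec. IV], each entry is missing with probability $p$, independently of everything else.

Let $\hat\pi_S$ be the fraction of snapshots in which exactly the sensors in $S$ are observed. Let $\hat R_S$ be the sum of the outer products of these observations, divided by $K$. Up to a constant, the negative log-likelihood per snapshot is

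$$F_K(M)=\sum_S\big[\hat\pi_S\ln\det M_S+\operatorname{tr}(M_S^{-1}\hat R_S)\big].\tag{2}$$

The E-step of [1, Algorithm 1] computes

$$\Sigma=M+M\Big[\sum_SA_S^\dagger M_S^{-1}(\hat R_S-\hat\pi_SM_S)M_S^{-1}A_S\Big]M.\tag{3}$$

The M-step minimizes $Q(M'|M)=\ln\det M'+\operatorname{tr}(M'^{-1}\Sigma)$ over $\mathcal C_d$. For $\Sigma\succ0$, the minimizers are exactly the matrices obtained by keeping the $d$ largest eigenvalues of $\Sigma$ and replacing the others by their mean [3], [4]. Any such matrix is denoted by $\mathcal P_d(\Sigma)$. A *fixed point* is a matrix $M$ that minimizes $Q(\cdot|M)$ over $\mathcal C_d$.

As $K\to\infty$, $(\hat\pi_S,\hat R_S)\to(\pi_S,\pi_SM_S^\star)$ almost surely, where $\pi_S=q^{|S|}p^{N-|S|}$. Substituting these limits defines the objective $F$ and *population EM*. The finite-$K$ iteration is called *sample EM*.

Both $F$ and $F_K$ satisfy the EM inequality [2]: for positive definite $M,M'$,

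$$F(M')-F(M)\le Q(M'|M)-Q(M|M).\tag{4}$$

Hence the objective never increases, and every positive definite limit point is a fixed point. Also, $F$ and $Q(\cdot|M)$ have the same gradient at $M$.

Finally, let $R_K$ be the sample covariance matrix with the missing entries set to zero. Almost surely,

$$R_K\to q^2M^\star+pq\operatorname{diag}M^\star.\tag{5}$$

The *zero-filled initialization* is $\mathcal P_d(R_K)$. It is the rank-constrained counterpart of the initialization in the beamforming experiments of [1].

## III. Convergence of the Estimation Procedure

### A. Below the Threshold

**Proposition 1.** *There is an absolute constant $c_0$ such that, if*

$$pd(N-d+c_0)\le4,$$

*the following statements hold for every $M^\star\in\mathcal C_d$.*

- *Population EM has no fixed point other than $M^\star$, and converges to $M^\star$ from every initialization in $\mathcal C_d$.*
- *For each compact set of initializations in $\mathcal C_d$, the limit points of sample EM tend to $M^\star$ as $K\to\infty$, almost surely and uniformly over that set.*

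*Proof:* See Appendices A and B.

No condition is placed on the source powers or the manifold. By (5), the second statement covers the zero-filled initialization.

### B. Above the Threshold

Let $\zeta_1,\dots,\zeta_d$ be independent $CN(0,1)$ sources, and take

$$r=\begin{pmatrix}\epsilon^{-1/2}x\\ y\end{pmatrix}+\text{white noise of power }\epsilon,\qquad x\in\mathbb C^d,\quad y\in\mathbb C^n,\tag{6}$$

with $y_2=\dots=y_n=0$. For $d=1$, set $x_1=y_1=\zeta_1$. For $d\ge2$, set $\omega=e^{2\pi \mathrm i/d}$ and

$$x_k=\frac1d\sum_{l=1}^{d-1}\omega^{-kl}\zeta_l,\qquad y_1=\zeta_1+\eta\zeta_d.\tag{7}$$

The covariance matrix $M^\star$ of this scene belongs to $\mathcal C_d$. In the statements below, $N,d,p$ are fixed first. Then $\eta>0$ is taken sufficiently small, and then $\epsilon>0$ sufficiently small.

**Proposition 2.** *Suppose that $pd(N-d-3)\ge4$, and let $M^\star$ be the above scene.*

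- *Population EM has a fixed point $\bar M\ne M^\star$.*
- *If $d\ge3$, then $\bar M$ can be taken to be a nondegenerate local minimizer of $F$ on $\mathcal C_d$, with $F(\bar M)-F(M^\star)\to\infty$ as $\epsilon\to0$. Population EM converges to $\bar M$ from a neighborhood of it. Almost surely, for all large $K$, sample EM converges from this neighborhood to a matrix $\bar M_K$, and $\bar M_K\to\bar M$.*

*Proof:* See Appendices C and D.

The hypothesis holds for $N=20$, $d\in\{3,4\}$, and $p\in\{0.1,0.3\}$, which are parameters simulated in [1]. Those simulations use plane waves, so Proposition 2 does not contradict them.

**Remark 1.** An informal calculation explains the constant 4. The trap assigns a variance $\mu_0$ to $\sum_kx_k$, which carries no signal, and leaves $\zeta_d$ unmodeled. The M-step spreads the power of that source over $n$ eigenvalues, so $s\approx\eta^2/n$. With probability about $pd$, one of the first $d$ sensors is missing. The E-step then attributes to it a fraction $u/(1+u)$ of the unexplained signal, where $u=\mu_0/s$. For small $p$, this gives the recursion $u\mapsto pdn\,u^2/(1+u)^2$. It has a positive fixed point exactly when $pdn\ge4$.

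**Remark 2.** By Lemma 1 in Appendix A, the fraction of Fisher information lost is at most $1-q^{d+2}$, in every direction and at every point of $\mathcal C_d$. At the threshold this is $O(1/n)$. The local convergence rate discussed in [1, Remark 1] can therefore be arbitrarily fast while global convergence fails.

### C. Zero-Filled Initialization

**Proposition 3.** *Fix $d\ge3$ and $c>4$. There is $p_0(d,c)>0$ such that the following holds for the scene (6)–(7) whenever $p\le p_0$ and $pd(N-d)\ge c$. Almost surely, for all large $K$, sample EM started at $\mathcal P_d(R_K)$ converges to the matrix $\bar M_K$ of Proposition 2.*

*Proof:* See Appendix E.

The constant 4 is thus asymptotically sharp for this initialization as well. The data do determine $M^\star$: dividing the diagonal of $R_K$ by $q$, and its other entries by $q^2$, gives a consistent estimator [12].

## IV. Performance Analysis

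### A. Adaptive Beamforming

For a steering vector $v$, the minimum variance beamformer built from $M$ has normalized signal-to-interference ratio

$$\mathrm{SI}(M,v)=\frac{(v^\dagger M^{-1}v)^2}{(v^\dagger M^{-1}M^\star M^{-1}v)\,(v^\dagger (M^\star)^{-1}v)}.\tag{8}$$

Under Proposition 1, this ratio tends to one as $K\to\infty$.

**Proposition 4.** *Under the assumptions of Proposition 3, almost surely $\lim_{K\to\infty}\mathrm{SI}(\bar M_K,v)=O(\epsilon)$, uniformly over all $v$ with unit-modulus entries.*

*Proof:* See Appendix F.

### B. Detection of the Number of Sources

Algorithm 3 of [1] runs EM for each candidate order and minimizes a penalized negative log-likelihood. Its Akaike, minimum description length, and Hannan–Quinn penalties are all $o(K)$.

**Proposition 5.** *Under the assumptions of Proposition 3, suppose that $d+1$ is a candidate order and that each order uses its zero-filled initialization. For any penalty that is $o(K)$, the selected order differs from $d$ for all large $K$, almost surely.*

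*Proof:* See Appendix F.

## V. Conclusion

For the rank constraint with unknown manifold, this paper has established:

a) that population EM is globally convergent up to the array size $d+4/(pd)+O(1)$, and in the worst case no further;

b) that beyond this size, for $d\ge3$, an attracting local maximum can be arbitrarily poor;

c) that for fixed $d\ge3$ and small $p$, the zero-filled initialization can reach this maximum, and both radar applications then fail.

The threshold for plane waves on a uniform linear array is not determined here. Neither is the threshold for *attracting* fixed points when $d\le2$, nor the best value of $c_0$.

## Appendix

### A. Lemma 1 and Its Proof

Let $M=I+VV^\dagger$ with $V\in\mathbb C^{N\times d}$. The orthogonal projector onto the span of $\{M^{1/2}e_k:k\in S\}$ is

$$\Pi_S=M^{1/2}A_S^\dagger M_S^{-1}A_SM^{1/2}.$$

For Hermitian $Z$, define $\mathcal T(Z)=\mathbb E[\Pi_SZ\Pi_S]$, with expectation over $S$. In the direction $M^{1/2}ZM^{1/2}$, the observed and complete Fisher informations are $\operatorname{tr}(Z\mathcal T(Z))$ and $\|Z\|_F^2$. Put $\ell=\ln(1/q)$ and $\delta=q^{-(d+2)}-1$.

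**Lemma 1.** *The self-adjoint map $\mathcal T$ has spectrum in $[q^{d+2},1]$. For a unit vector $x$, put $\alpha_S=1-x^\dagger\Pi_Sx$ and $\kappa=x^\dagger M^{-1}x$. Then*

$$\mathbb E\alpha_S\le\delta,\qquad \mathbb E\|M^{-1/2}\Pi_Sx\|^2\le2\kappa+2\delta,$$

$$\mathbb E[\alpha_S(1-\alpha_S)]\le\ell\,(d/4+2\kappa+2\delta).$$

*Proof.* Fix $S$. For $k\in S$, let $w_k=(M_S^{-1})_{kk}\in(0,1]$ and $a_k=w_k^{-1/2}\Pi_SM^{-1/2}e_k$. This is a unit vector orthogonal to $M^{1/2}e_j$ for each $j\in S\setminus\{k\}$. Hence $\Pi_S-\Pi_{S\setminus k}=a_ka_k^\dagger$. Since $\Pi_SM^{-1/2}e_k=0$ for $k\notin S$,

$$\sum_{k\in S}w_ka_ka_k^\dagger=\Pi_SM^{-1}\Pi_S\preceq I,\qquad \sum_{k\in S}(1-w_k)=\operatorname{tr}(I-M_S^{-1})\le d.\tag{9}$$

Let each sensor be retained with probability $e^{-\lambda}$, where $0\le\lambda\le\ell$. For any set function $f$, differentiation gives Russo's formula [13]:

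$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb E_\lambda f(S)=\mathbb E_\lambda\sum_{k\in S}[f(S\setminus k)-f(S)].\tag{10}$$

Take $f(S)=\|\Pi_SZ\Pi_S\|_F^2$. The decrement $f(S)-f(S\setminus k)$ is at most $f(S)$, and at most $2\|\Pi_SZ\Pi_Sa_k\|^2$. Average these two bounds with weights $1-w_k$ and $w_k$. By (9), the decrements sum to at most $(d+2)f(S)$. Integrating (10) gives $\mathbb Ef(S)\ge q^{d+2}\|Z\|_F^2$. Together with $f(S)\le\|Z\|_F^2$, this proves the spectral claim.

The choice $Z=xx^\dagger$ gives $\mathbb E_\lambda(1-\alpha_S)^2\ge q^{d+2}$. Hence $\mathbb E_\lambda\alpha_S\le\delta$ for all $\lambda\le\ell$. Also, $\|M^{-1/2}\Pi_Sx\|^2\le2\kappa+2\alpha_S$, which proves the second inequality.

Finally, take $f(S)=\min(\alpha_S,1/4)\ge\alpha_S(1-\alpha_S)$. It vanishes on the full set, and

$$f(S\setminus k)-f(S)\le\min(1/4,|a_k^\dagger x|^2)\le(1-w_k)/4+w_k|a_k^\dagger x|^2.$$

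By (9), these increments sum to at most $d/4+\|M^{-1/2}\Pi_Sx\|^2$. Integrating (10) completes the proof. ∎

### B. Proof of Proposition 1

Put $L=4/(pd)$. Suppose that $n\le L$ and that $M\ne M^\star$ is a population fixed point. It will be shown that $L\le n+O(1)$, with absolute constants throughout. For this purpose $L$ may be assumed to exceed any fixed constant. Then

$$\delta=O(1/L),\qquad \ell d/4=1/L+O(1/L^2).$$

*1) Structure of the fixed point.* Rescale both matrices so that $M$ has noise power 1. Let $\sigma^2$ be the resulting noise power of $M^\star$, and write

$$X=M^{-1/2}M^\star M^{-1/2}=\sigma^2M^{-1}+Y,\qquad G=\mathcal T(X-I).$$

Here $Y\succeq0$ has rank at most $d$, and $G\ne0$ by Lemma 1. Equation (3) becomes

$$M^{-1/2}\Sigma M^{-1/2}=I+G=\mathbb E[I-\Pi_S+\Pi_SX\Pi_S]\succ0.\tag{11}$$

Let $U$ be the span of the $d$ eigenvectors kept by the M-step. Then $M=\Sigma$ on $U$ and $M=I$ on $U^\perp$. Thus $G$ vanishes on $U$ and has trace zero.

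Let $g>0$ and $-h<0$ be the extreme eigenvalues of $G$. By (11), $h<1$, so $g\le n-1$. Since the M-step keeps the largest eigenvalues, $M\succeq(1+g)I$ on $U$.

Sum $(g-\lambda_i)(\lambda_i+h)\ge0$ over the $n$ eigenvalues of $G$ on $U^\perp$, as in [14]. This gives $\|G\|_F^2\le ngh$. By Lemma 1,

$$\Delta:=\|X-I-G\|_F\le\delta\|G\|_F\le\delta\sqrt{ngh}=O(1).\tag{12}$$

Testing $X$ on an eigenvector for $-h$ gives $\sigma^2\le1-h+\Delta$. Moreover, $\|Y\|\le\|X\|\le1+g+\Delta\le n+O(1)$.

*2) A direction without signal.* Let $v$ be a unit eigenvector of $G$ for $g$. The space $U\oplus\mathbb Cv$ has dimension $d+1$, so it contains a unit vector $x$ with $Yx=0$. Put $\beta=x^\dagger(I+G)x\ge1$. The lower bound on $M$ gives $\kappa=x^\dagger M^{-1}x\le\beta/(1+g)$. Therefore

$$\beta-\Delta\le x^\dagger Xx=\sigma^2\kappa\le\beta\,\frac{1-h+\Delta}{1+g}.$$

Dividing by $\beta\ge1$ and rearranging yields

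$$g+h\le\Delta(2+g).\tag{13}$$

If $g\le2$, then (12) and (13) give $2\sqrt{gh}\le4\delta\sqrt{ngh}$. This is impossible for large $L$, because $\delta\sqrt n=O(L^{-1/2})$. So $g>2$, and (13) gives $\Delta\ge1/2$. By (12), $1/g\le4\delta^2n=O(1/L)$. Hence $\kappa=O(\beta/L)$.

*3) The threshold.* Since $Yx=0$,

$$x^\dagger\Pi_SY\Pi_Sx\le\|Y\|\,\|\Pi_Sx-(x^\dagger\Pi_Sx)x\|^2=\|Y\|\,\alpha_S(1-\alpha_S).$$

Evaluate (11) at $x$ and apply Lemma 1:

$$\beta\le\delta+\sigma^2(2\kappa+2\delta)+\|Y\|\,\ell\,(d/4+2\kappa+2\delta)\le n/L+O(\beta/L).$$

Division by $\beta\ge1$ gives $L\le n+O(1)$. For a sufficiently large absolute $c_0$, the hypothesis $L\ge n+c_0$ therefore excludes every fixed point other than $M^\star$.

*4) Convergence.* Each term of $F$ is bounded below. The complete-pattern term has compact sublevel sets in the positive definite cone. Every trajectory thus stays in a compact set. Its limit points are fixed points, so it converges to $M^\star$.

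Almost surely, the same bounds hold for $F_K$ uniformly over large $K$. Trajectories from a compact set then stay in one compact set. By continuity of $Q$, any limit of sample fixed points as $K\to\infty$ is a population fixed point, and so equals $M^\star$. ∎

### C. Reduction to a Regression Model

Parametrize an open subset of $\mathcal C_d$ by $\theta=(C,B,s)$, with $C\succ0$, $B\in\mathbb C^{n\times d}$, and $s>0$:

$$M(\theta)=sI+\begin{pmatrix}\epsilon^{-1/2}I\\B\end{pmatrix}C\begin{pmatrix}\epsilon^{-1/2}I\\B\end{pmatrix}^{\!\dagger}.$$

Multiply the first $d$ sensors by $\sqrt\epsilon$. This commutes with the E-step and changes $F$ by a constant. The model covariance becomes

$$\begin{pmatrix}C+\epsilon sI&CB^\dagger\\BC&BCB^\dagger+sI\end{pmatrix}.\tag{14}$$

The resulting objective $F^\epsilon(\theta)$ is smooth in $(\theta,\epsilon)$, including at $\epsilon=0$. At $\epsilon=0$ the data are $(x,y)$, and the model says that $x\sim CN(0,C)$ and $y\mid x\sim CN(Bx,sI)$.

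The M-step also has a limit. Let $\Sigma\succeq0$ have rescaled blocks $\Sigma_{xx}\succ0,\Sigma_{xy},\Sigma_{yx},\Sigma_{yy}$, with Schur complement $\Sigma_{y|x}$. As $\epsilon\to0$, block inversion shows that $(\Sigma+I)^{-1}$ tends to $0\oplus(\Sigma_{y|x}+I)^{-1}$, locally uniformly in these blocks. So $d$ eigenvalues of $\Sigma$ diverge, and its restriction to the remaining eigenspace tends to $\Sigma_{y|x}$. The M-step is thus unique for small $\epsilon$, and converges locally uniformly to

$$C=\Sigma_{xx},\qquad B=\Sigma_{yx}\Sigma_{xx}^{-1},\qquad s=\operatorname{tr}(\Sigma_{y|x})/n.\tag{15}$$

Let $\Phi^\epsilon$ denote the population EM map, for $\epsilon\ge0$. At $\epsilon=0$, (15) is the only stationary point of $Q$. Hence the fixed points of $\Phi^0$ are exactly the stationary points of $F^0$.

**Lemma 2.**

1. *Let $\theta_0$ be a nondegenerate local minimizer of $F^0$. There is an open set $\mathcal D\ni\theta_0$ from which, for every small $\epsilon$, population EM converges to a nondegenerate local minimizer $\theta_\epsilon$ of $F^\epsilon$. Moreover, $\theta_\epsilon\to\theta_0$. For fixed small $\epsilon>0$, almost surely for all large $K$, sample EM converges from $\mathcal D$ to a point that tends to $\theta_\epsilon$.*
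2. *Let the scene have real covariance, and let $\theta_0$ be a strict local minimizer of $F^0$ among real parameters. Given a neighborhood of $\theta_0$, population EM started at $\theta_0$ stays in it for every small $\epsilon$.*

*Proof.* In the first case, choose closed balls $\mathcal N'\subset\mathcal N$ around $\theta_0$ such that $F^0$ has positive definite Hessian on $\mathcal N$, and $\Phi^0(\mathcal N')$ lies in the interior of $\mathcal N$. Choose $\gamma>0$ with $F^0\ge F^0(\theta_0)+4\gamma$ on $\mathcal N\setminus\mathcal N'$. Let $\mathcal D$ consist of the interior points of $\mathcal N'$ at which $F^0<F^0(\theta_0)+\gamma$.

For small $\epsilon$, and then for large $K$, the objective is within $\gamma$ of $F^0$ on $\mathcal N$. Its Hessian remains positive definite there, and the EM map sends $\mathcal N'$ into $\mathcal N$. By descent, a trajectory from $\mathcal D$ satisfies $F^0\le F^0(\theta_0)+3\gamma$, so it never leaves $\mathcal N'$. Its limit points are stationary, and hence equal the unique minimizer in $\mathcal N$. These minimizers converge because the objectives converge uniformly.

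In the second case, conjugation symmetry makes $\theta_0$ stationary among all parameters, and EM preserves real parameters. The confinement argument above uses only strict minimality, so it applies among real parameters. ∎

It remains to remove the sensors $y_2,\dots,y_n$. Call $(x,y_1)$ the *active* sensors, and let $B_j$ be the $j$-th row of $B$. The triple $(C,B_1,s)$ parametrizes an arbitrary positive definite covariance $W$ of the active sensors, with $s=\operatorname{Var}(y_1|x)$. Let $W^\star$ be their true covariance at $\epsilon=0$. With expectation over their pattern, define

$$H(W)=\mathbb E\big[\ln\det W_S+\operatorname{tr}(W_S^{-1}W_S^\star)\big]+q(n-1)\ln s.\tag{16}$$

In each pattern, condition the other observed sensors on the observed active ones. The conditional covariance is at least $sI$. Keeping the excess only for the patterns in which a single $y_j$ is observed gives

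$$F^0(\theta)\ge H(W)+qp^{N-1}\sum_{j=2}^n\ln\big(1+B_jCB_j^\dagger/s\big).\tag{17}$$

Equality holds when $B_2=\dots=B_n=0$. At such points the difference of the two sides has zero gradient and positive semidefinite Hessian. Therefore a strict, or nondegenerate, local minimizer of $H$ gives one of $F^0$. The same holds among real parameters.

### D. Proof of Proposition 2

Write $t=p/q$, $T=td$, $m=(n-1)q^{-d}$, and $\phi(\nu)=\ln\nu+1/\nu$. Steps 1–3 assume $d\ge2$.

*1) The limit $\eta\to0$.* Introduce the coordinates

$$\xi_l=\sum_{k=1}^d\omega^{kl}x_k,\qquad \xi'=(\xi_1,\dots,\xi_{d-1}),\qquad \chi=(\xi_0,\ y_1-\xi_1)/\eta.$$

Under the true law, $\xi'\sim CN(0,I)$ is independent of $\chi=(0,\zeta_d)$.

Parametrize $W$ by $C'=\operatorname{Cov}(\xi')$, the regression matrix $\Gamma$ of $\chi$ on $\xi'$, and the conditional covariance

$$\operatorname{Cov}(\chi|\xi')=\mu\begin{pmatrix}1\\z\end{pmatrix}\begin{pmatrix}1\\z\end{pmatrix}^{\!\dagger}+\begin{pmatrix}0&0\\0&\tau\end{pmatrix}.$$

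Here $\mu,\tau>0$, $z\in\mathbb C$, and $s=\eta^2\tau$. Up to an invertible linear map, the active observations are as follows.

| Missing active sensors | Probability | Observation |
|---|---|---|
| none | $q^{d+1}$ | $\xi'$ and $\chi$ |
| $y_1$ only | $tq^{d+1}$ | $\xi'$ and $\chi_1$ |
| $x_k$ only | $tq^{d+1}$ | $(\xi_l-\eta\omega^{kl}\chi_1)_{l\ge1}$ and $\chi_2+\omega^k\chi_1$ |

A linear functional that does not involve $\xi'$ has the form $a\xi_0+a'(y_1-\xi_1)$. Its sensor coefficients are $a-a'\omega^k$ and $a'$, and at most one of them vanishes unless all do. So when two or more active sensors are missing, the observed ones reduce at $\eta=0$ to linearly independent functionals of $\xi'$ alone.

In every case, the observation has coefficients that are affine in $\eta$ and have full rank at $\eta=0$. After subtracting a constant depending on $\eta$, the function $H$ therefore extends smoothly to $\eta=0$. Conditioning on $\xi'$ gives the limit

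$$H^0=H_1(C')+J+q^{d+1}f(\mu,z,\tau),\tag{18}$$

$$f=(1+t)\ln\mu+(1+m)\ln\tau+\frac1\tau+t\sum_{k=1}^d\phi\big(\tau+\mu|z+\omega^k|^2\big).\tag{19}$$

The term $J$ is a positive definite quadratic form in $\Gamma$, with coefficients depending on $(\mu,z,\tau)$.

The term $H_1$ is a positive combination of expected Gaussian negative log-likelihoods of linear images $E\xi'$, including $E=I$. The derivative of each in the direction $I-C'$ is

$$-\operatorname{tr}\big[\big((EC'E^\dagger)^{-1}E(I-C')E^\dagger\big)^2\big].$$

Thus $C'=I$ is the only stationary point of $H_1$. Its Hessian there is the Fisher information, which is positive definite.

*2) Stationary points with $z=0$.* Since $\sum_k\omega^k=0$, the $z$-gradient of $f$ vanishes at $z=0$ for all $\mu,\tau$. With $u=\mu/\tau$ and $\Lambda=2+t+m+T$,

$$f|_{z=0}=(1+t)\ln u+T\ln(1+u)+\Lambda\ln\tau+\frac1\tau\Big(1+\frac T{1+u}\Big).$$

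The only stationary value of $\tau$ is the nondegenerate minimizer $\tau=(1+T/(1+u))/\Lambda$. After this substitution, the derivative in $u$ is $P(u)/[u(1+u)(1+u+T)]$, where

$$P(u)=\big[(1+t)(1+u)+Tu\big](1+u+T)-\Lambda Tu.$$

This quadratic has positive leading coefficient, and

$$qP(1)=4-pd\,(m-1-1/q)<4-pd(n-3)\le0.$$

It therefore has exactly one root in $[1,\infty)$. The root exceeds 1, and $P'>0$ there. So $f|_{z=0}$ has exactly one stationary point with $\mu\ge\tau$, and it is a nondegenerate local minimizer.

*3) Stability in $z$.* Let $\nu=\mu+\tau$ at this point. For $d\ge3$, one has $\sum_k\omega^{2k}=0$. The second-order term of (19) in $z$ is then

$$T\mu\big[\phi'(\nu)+\mu\phi''(\nu)\big]|z|^2=T\mu\Big[\frac\tau{\nu^2}+\frac{\mu-\tau}{\nu^3}\Big]|z|^2,$$

which is positive definite. There are no mixed second derivatives between $z$ and $(\mu,\tau)$. With $C'=I$ and $\Gamma=0$, the point is a nondegenerate local minimizer of $H^0$.

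For $d=2$, the scene has real covariance. For real $z$, the bracket becomes $\phi'+2\mu\phi''$. The equation $\partial_\mu f=0$ gives $\phi'<0$. Together with $\phi'+\mu\phi''>0$, this gives $\phi''>0$. The point is therefore a nondegenerate local minimizer among real parameters.

In both cases, the implicit function theorem continues the minimizer to small $\eta>0$. By (17), it gives a local minimizer $\theta_0$ of $F^0$ of the same kind.

*4) The case $d=1$.* Write $C=\mu$ and take $B_1=b<0$. Then

$$H/q^2=(1+t)\phi(\mu)+(1+m)\ln s+(1-b)^2/s+t\phi(s+\mu b^2).$$

In the positive coordinates $a=s^{-1/2}$, $\gamma=-ba$, and $u=\mu\gamma^2$, this equals

$$(1+t)\Big(\ln u-2\ln\gamma+\frac{\gamma^2}u\Big)-2(1+t+m)\ln a+(a+\gamma)^2+t\ln(1+u)+\frac{ta^2}{1+u}.$$

For fixed $u$, the function is coercive in $(a,\gamma)$ and has positive definite Hessian. Its minimum $\psi(u)$ is thus analytic, and $\psi(u)\to\infty$ as $u\to\infty$.

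At $u=1$, the two stationarity equations give $a\gamma<1+t$ and $(1+t/2)a^2=1+t+m-a\gamma>m$. Also, $tm=p(n-1)/q^2\ge4(1+t)^2$. Hence

$$\psi'(1)=(1+t)(1-\gamma^2)+\frac t2-\frac{ta^2}4<1+\frac{3t}2-\frac{tm}{4+2t}<0.$$

So $\psi$ has a local minimum at some $u>1$, which is strict by analyticity. By (17), it gives a strict local minimizer $\theta_0$ of $F^0$ among real parameters.

*5) Return to $\epsilon>0$.* Apply the first part of Lemma 2 if $d\ge3$, and the second part otherwise. Any limit point of the confined trajectory is a fixed point $\bar M$. Its noise power stays bounded away from zero as $\epsilon\to0$, whereas that of $M^\star$ is $\epsilon$. Thus $\bar M\ne M^\star$.

The rescaled objective is bounded at $\bar M$. At $M^\star$ it is at most $q(n-1)\ln\epsilon+O(1)$, so the gap diverges. ∎

### E. Proof of Proposition 3

Take $p_0\le(c-4)/(3d)$, so that Proposition 2 applies. Consider first population EM at $\epsilon=0$, with $0<\eta^2\le p$. Implied constants depend only on $d$. Note that $1/n=O(p)$.

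*1) Symmetry.* Shifting the $x_k$ cyclically while multiplying $y_1$ by $\omega$ preserves the true law and the law of the patterns. So does changing the sign of any $y_j$ with $j\ge2$. These maps commute with EM and preserve (5).

Hence, under every iterate, $B_j=0$ for $j\ge2$, and for some $b\in\mathbb C$ the variables $\xi_0,\dots,\xi_{d-1}$ and $w=y_1-b\xi_1$ are independent. Denote their model variances by $\mu_0,\dots,\mu_{d-1},s$. The true variance of $w$ is $\rho=\eta^2+|b-1|^2$.

Let $\Sigma$ now denote the active block of the E-step, and write $\Sigma[\cdot]$ for the second moment it assigns to a linear functional. By (15),

$$\mu_l^+=\Sigma[\xi_l],\qquad ns^+=(n-1)ps+\Sigma[y_1-b^+\xi_1],\tag{20}$$

where $b^+$ minimizes the last term.

It will be shown that, for small $p$, EM preserves the region

$$|\mu_l-1|\le\sqrt p\ \ (l\ge1),\qquad |b-1|\le\sqrt p,\qquad 0<s\le\mu_0\le\sqrt p.\tag{21}$$

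The initialization lies in this region. Indeed, (5) and (15) give $\mu_0=pq(d-1)/d$, $\mu_l=1+O(p)$ for $l\ge1$, $b=1+O(p)$, and $s=O(p/n)=O(p^2)$.

*2) Bounds on the imputation.* Assume (21). The conditional mean fills in the missing active entries by minimizing

$$\sum_{l=0}^{d-1}\frac{|\xi_l|^2}{\mu_l}+\frac{|b|^2}{s}\Big|\frac{y_1}b-\xi_1\Big|^2.\tag{22}$$

In the variables $(x,y_1/b)$, this is a diagonally weighted least-squares problem with a fixed design of full column rank. Its solution is a convex combination of the solutions of its nonsingular square subsystems [15]. The imputation operator therefore has norm $O(1)$, whatever the weights. Separating the complete active pattern gives

$$\Sigma=q^{d+1}W^\star+\Sigma',\qquad \Sigma'\succeq0,\qquad\|\Sigma'\|=O(p).$$

So $\mu_0^+$, $b^+-1$, and $\mu_l^+-1$ for $l\ge1$ are all $O(p)$. This verifies (21) for the next iterate, except for the inequality $s^+\le\mu_0^+$.

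For a finer bound, split the true data as $(x,b\xi_1)+(0,w)$. On the first summand, (22) has expectation $O(1)$, and imputation cannot increase it. The imputed $\xi_0$ and $w$ of this summand thus have second moments $O(\mu_0)$ and $O(s)$. The second summand contributes $O(\rho)$ to each. The conditional variances are at most $\mu_0$ and $s$. Hence

$$\Sigma'[\xi_0]=O(p)(\mu_0+\rho),\qquad\Sigma'[w]=O(p)(s+\rho).\tag{23}$$

*3) Invariance of $s\le\mu_0$.* Using $b$ in place of $b^+$ in (20), and then (23), gives

$$s^+\le(1+O(p))\,(ps+\rho/n).\tag{24}$$

Suppose that $x_k$ is the only missing active sensor, which has probability $pq^d$. Put $D=|b|^2+s\sum_{l=0}^{d-1}\mu_l^{-1}$. By (21), $|b|^2\le D\le2+O(\sqrt p)$. By (22), $\xi_0$ has conditional variance $s/D$ and conditional mean

$$D^{-1}\Big(\bar b\,\omega^{-k}w-s\sum_{l\ge1}\omega^{-kl}\xi_l/\mu_l\Big).$$

The second moment of this mean is at least $|b|^2\rho/D^2-O(s\sqrt\rho)$, and $\rho\le2p$. Summing over $k$ gives

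$$\mu_0^+\ge(1-O(\sqrt p))\,pd\,(s/2+\rho/4).\tag{25}$$

Now $d/2\ge3/2$ and $pd/4\ge(c/4)/n$, with $c/4>1$. For $p\le p_0(d,c)$, (24) and (25) give $s^+\le\mu_0^+$. Thus (21) is invariant.

*4) Identification of the limit.* Put $\Psi=\mu_0+|b-1|^2$. The optimality of $b^+$ and (23) give

$$q^{d+1}(\eta^2+|b^+-1|^2)\le\Sigma[y_1-b^+\xi_1]\le\Sigma[y_1-\xi_1]\le q^{d+1}\eta^2+O(p)(\Psi+\eta^2).$$

Also, $\mu_0^+=\Sigma'[\xi_0]=O(p)(\Psi+\eta^2)$. For small $p$, it follows that $\Psi^+\le(\Psi+\eta^2)/2$ and $s^+\ge q^{d+1}\eta^2/n$.

The trajectory is therefore precompact. Its limit points are stationary for $H$, and in the coordinates of Appendix D they satisfy

$$\|C'-I\|\le\sqrt p,\qquad\|\Gamma\|\le1,\qquad z=0,\qquad q^{d+1}/n\le\tau\le\mu\le1.$$

This compact set does not depend on $\eta$. By Steps 1 and 2 of Appendix D, the only stationary point of $H^0$ that it can contain is the minimizer found there. So the limit points approach that minimizer as $\eta\to0$. For small $\eta$, local uniqueness in the implicit function theorem shows that they all equal $\theta_0$.

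The trajectory thus enters the open set $\mathcal D$ of Lemma 2 after finitely many steps. By continuity of the initialization and of these steps, the same holds for small $\epsilon$, and then almost surely for all large $K$. Lemma 2 completes the proof. ∎

### F. Proofs of Propositions 4 and 5

Here implied constants may depend on $N,d,p,\eta$. Let $s_0$ be the noise power at $\theta_0$. By (14), $\bar M^{-1}\to0\oplus s_0^{-1}I_n$ as $\epsilon\to0$.

For $v$ with unit-modulus entries, the numerator of (8) at $\bar M$ tends uniformly to $n^2/s_0^2$. Since $M^\star\succeq\eta^2e_{d+1}e_{d+1}^\dagger$, the first factor of the denominator is at least $\eta^2/s_0^2-o(1)$. The second factor is at least $(n-1)/\epsilon$. Hence $\mathrm{SI}(\bar M,v)=O(\epsilon)$. Since $\bar M_K\to\bar M$, Proposition 4 follows.

For Proposition 5, the limit in (5) is block diagonal. Its inactive block is $q\epsilon I_{n-1}$, and its active block strictly exceeds $q\epsilon I_{d+1}$. It therefore belongs to $\mathcal C_{d+1}$ and is the limit of $\mathcal P_{d+1}(R_K)$.

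After rescaling, its active block has a positive definite limit as $\epsilon\to0$. The rescaled objective at this initialization is thus $q(n-1)\ln\epsilon+O(1)$, while at $\bar M$ it is bounded.

Fix $\epsilon$ so that the first value is lower than the second by at least 2. By descent, almost surely for all large $K$, the run of order $d+1$ ends with a total negative log-likelihood at least $K$ below that of order $d$. A penalty that is $o(K)$ cannot reverse this comparison. ∎
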